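# Nested Iteration Is Asymptotically Optimal for Implicitly Defined Matrices, with Application to Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** Sensitivity operators are often available only in the form $A=\Pi K^{-1}B$, where the positive definite matrix $K$ can be applied but not factored. The standard way to compute with such a matrix is nested iteration: an outer algorithm requests products with $A$ and $A^\top$, and each request is answered by a separate iterative solve. We prove that, as the tolerance tends to zero, this strategy is optimal in the worst case for *every* scale-invariant problem about $A$, including the leading constant. The proof converts an arbitrary adaptive randomized algorithm that uses $K$ into one that uses only $A$ and $A^\top$. As applications, we determine the total cost of low-rank approximation and of computing sensitivity indices at high accuracy.

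## 1 Introduction

Many matrices in computational science are defined through a linear solve. In hyper-differential sensitivity analysis (HDSA), the derivative of an optimal solution with respect to the model parameters is
$$A=\Pi K^{-1}B,$$
and the expensive operation is a matrix-vector product (matvec) with $K$. Saibaba, Hart and van Bloemen Waanders [1] approximate $A$ by a two-stage randomized generalized SVD (GSVD), and measure its cost in matvecs with $A$ and $A^\top$. They leave open how the inner solves should be stopped, and whether the solves of the first stage can accelerate those of the second.

Both questions belong to a larger one: how much can be gained by looking inside the solver? Suppose a problem requires $q$ matvecs with $A$ and $A^\top$, and $K$ has condition number $\kappa$. A solve with tolerance $\delta$ takes about $\log(1/\delta)/\log\rho$ iterations, where
$$\rho\equiv\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
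Nested iteration pays the product of these two numbers. Other algorithms could vary the tolerances, recycle subspaces, interleave the solves, or never form a product with $A$ at all. We show that the least possible number of matvecs with $K$ is nevertheless
$$\bigl(q+o(1)\bigr)\,\frac{\log(1/\delta)}{\log\rho}\qquad(\delta\to0).$$

**Previous work.** Techniques for reducing the inner work include inexact Krylov methods [2], block conjugate gradients [3], recycling [4], and adjoint corrections, whose error is the product of a forward and an adjoint residual [5]. For a single solve, $\Omega(\sqrt\kappa\log(1/\delta))$ matvecs are necessary. This is classical for deterministic algorithms [6]. For randomized algorithms it is due to Dereziński, Epperly and Meyer [8], who build on [7]; see also [9]. Lower bounds for outer problems, such as eigenspaces and low-rank approximation, appear in [10–12]. Each of these bounds concerns one of the two factors. Bounds of product form are known for particular bilevel optimization problems and restricted classes of algorithms [13]. We know of no result that covers arbitrary problems and algorithms. For partial Boolean functions, the analogous product rule is false [14].

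Our proof uses the fact, due to Braverman, Hazan, Simchowitz and Woodworth [15], that adaptive matvecs with a Wishart matrix leave a smaller Wishart matrix unexplored. A rectangular version is [12, Lemma 4.1]. A determinant was used to measure progress in [10]. The overall plan resembles the simulation theorems of communication complexity [16], and masking the input and reprogramming an oracle are standard devices in cryptography.

**Contributions.** First, in Section 3, we give a procedure that imitates any algorithm using $K$ while accessing only $A$ and $A^\top$.

Second, in Section 4, we prove that it spends about one matvec for every $\log(1/\delta)/\log\rho$ matvecs of the original algorithm (Theorem 1). The product law follows (Theorem 2). The bounds are nonasymptotic. They lose only a constant factor once $\delta$ is below a fixed inverse power of $(m+n)\log\kappa/\gamma$, where $A$ is $m\times n$ and $\gamma$ is the tolerance of the outer problem.

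Third, in Section 5, we show that the two stages of the randomized SVD cannot share work in the worst case. We also show that all $n$ sensitivity indices, to relative accuracy $\varepsilon$, cost $\Theta(\varepsilon^{-2}\log n\cdot\sqrt\kappa\log(1/\delta))$ matvecs with $K$.

## 2 Background and notation

Throughout, $\|\cdot\|$ is the spectral norm, $r\equiv m+n$, and $\kappa\ge2$, so that $1/\log\rho=\Theta(\sqrt\kappa)$. The constants $c$, $C$ and those implied by $O(\cdot)$ are absolute. Algorithms are measurable, adaptive and randomized, and work in exact arithmetic.

### 2.1 Two cost models

A *black-box algorithm* accesses $A\in\mathbb R^{m\times n}$ through matvecs with $A$ or $A^\top$, each of unit cost.

A triple $(\Pi,K,B)$, with $K$ symmetric and of any size, is *admissible* if
$$\|\Pi\|\le1,\qquad\|B\|\le1,\qquad I\preceq K\preceq\kappa I.$$
An *implicit algorithm* is given $\Pi$ and $B$ in full and pays only for matvecs with $K$. This normalization means that tolerances are relative to $\|\Pi\|\|K^{-1}\|\|B\|$. Known GSVD weights $S,T$ are covered by passing to $S^{1/2}\Pi$ and $BT^{-1/2}$.

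A *problem* assigns to each $m\times n$ matrix a nonempty set of acceptable outputs. It is *scale invariant* if, for each $\lambda>0$, a fixed map converts acceptable outputs for $A$ into acceptable outputs for $\lambda A$. Low-rank approximation, least squares, and relative-error estimation of norms or singular values are examples. An output is *correct with tolerance $\delta$* if it is acceptable for some matrix within distance $\delta$ of the input.

For $\delta,\eta\in(0,1)$, consider algorithms that are correct with tolerance $\delta$ with probability at least $1-\eta$ on every input. The infimum of their worst-case expected cost is denoted by

- $q(\delta,\eta)$ for black-box algorithms, over inputs with $\|A\|\le1$;
- $Q(\kappa,\delta,\eta)$ for implicit algorithms, over admissible triples, with $A=\Pi K^{-1}B$.

Since $q(\delta,\eta)\le n$ is monotone in $\delta$, the limit $q_*(\eta)\equiv\lim_{\delta\to0}q(\delta,\eta)$ exists.

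### 2.2 Wishart matrices

Let $\mathcal W_N(\nu)$ be the law of $W=X^\top X$, where $X\in\mathbb R^{\nu\times N}$ is standard Gaussian and $\nu\ge N$. This law is orthogonally invariant. We use two further facts.

**(F1)** The Schur complement of the leading $j\times j$ block of $W$ has law $\mathcal W_{N-j}(\nu-j)$ and is independent of the first $j$ columns of $W$ [17, Theorem 3.2.10].

**(F2)** The expectations of the extreme singular values of $X$ lie in $[\sqrt\nu-\sqrt N,\sqrt\nu+\sqrt N]$. All singular values lie within $x$ of this interval with probability at least $1-2e^{-x^2/2}$ [18, Theorem 5.32 and Corollary 5.35].

When $X$ is nearly square, we need a relative bound instead.

**Lemma 1.** Let $d=\nu-N\ge2$, $0<\varepsilon<1$ and $\lambda_\pm\equiv(1\pm\varepsilon)^2(\sqrt\nu\pm\sqrt N)^2$. Then $\lambda_-I\preceq W\preceq\lambda_+I$ with probability at least $1-2/(\varepsilon^2(d-1))$.

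*Proof.* On the convex cone $\sigma_1>\dots>\sigma_N>0$, the singular values of $X$ have density
$$e^{-V}\propto\prod_i\sigma_i^de^{-\sigma_i^2/2}\prod_{i<j}(\sigma_i-\sigma_j)(\sigma_i+\sigma_j).$$
Hence $\nabla^2V\succeq\operatorname{diag}(d/\sigma_i^2)$. The Brascamp–Lieb inequality [19], $\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2V)^{-1}\nabla g]$, gives $\operatorname{Var}\sigma_i\le\mathbb E\sigma_i^2/d$. Equivalently, $\operatorname{Var}\sigma_i\le(\mathbb E\sigma_i)^2/(d-1)$. Apply Chebyshev's inequality to $\sigma_1$ and $\sigma_N$, and use (F2). ∎

### 2.3 Transcripts and residuals

Let $W$ be an $N\times N$ positive definite matrix and put $p\equiv\nu-N+r$. Let $F=[F_x\ F_y]$ consist of the first $r$ columns of $I_N$, split into $n$ and $m$ columns.

Consider a deterministic procedure that chooses orthonormal vectors $v_1,v_2,\dots$, each as a function of the earlier products $Wv_j$. Its *transcript* at time $t$ is $(V_t,WV_t)$, where $V_t=[v_1\cdots v_t]$. The transcript determines the Galerkin approximation of $W^{-1}$ and its residual,
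$$Y_t\equiv V_t(V_t^\top WV_t)^{-1}V_t^\top,\qquad J_t\equiv F-WY_tF.$$
Note that $V_t^\top J_t=0$. When $J_t$ has full column rank, write its thin QR factorization, with positive diagonal, as
$$J_t=U_tR_t,\qquad R_t=\begin{bmatrix}R_{t,x}&*\\0&R_{t,y}\end{bmatrix},$$
and define $G_t\equiv p\,U_t^\top W^{-1}U_t$. Since $Y_tWY_t=Y_t$,
$$pF^\top W^{-1}F=pF^\top Y_tF+R_t^\top G_tR_t.\tag{1}$$
On the right, only $G_t$ is not determined by the transcript. One more query gives
$$Y_{t+1}=Y_t+\frac{z_tz_t^\top}{w_t},\qquad z_t\equiv(I-Y_tW)v_{t+1},\quad w_t\equiv z_t^\top Wz_t,\tag{2}$$
and $F^\top z_t=J_t^\top v_{t+1}$.

We can change $G_t$ without changing the transcript. If $Z$ is symmetric and $G_t+Z\succ0$, put
$$W'=W+p\,U_t\bigl[(G_t+Z)^{-1}-G_t^{-1}\bigr]U_t^\top.\tag{3}$$
The Schur complement of $W$ onto $\operatorname{range}(U_t)$ is $pG_t^{-1}$, and (3) replaces it by $p(G_t+Z)^{-1}$. Thus $W'\succ0$, $W'V_t=WV_t$, and $G_t(W')=G_t+Z$. By (1), the update adds $R_t^\top ZR_t$ to $pF^\top W^{-1}F$.

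**Lemma 2.** Let $W\sim\mathcal W_N(\nu)$ and $t+r<N$. Then $J_t$ has full column rank almost surely, and $w_t\sim\chi^2_{\nu-t}$. Moreover, $pG_t^{-1}\sim\mathcal W_r(p)$ is independent of the pair formed by the transcript and $W-pU_tG_t^{-1}U_t^\top$.

*Proof.* The matrix $W-WY_tW$ is the Schur complement of $W$ onto $\operatorname{range}(V_t)^\perp$. Given the transcript, it has law $\mathcal W_{N-t}(\nu-t)$ on that space. This follows by induction: rotate $v_{t+1}$ to the first coordinate and apply (F1) with $j=1$.

The law of $w_t=v_{t+1}^\top(W-WY_tW)v_{t+1}$ follows. Also, $Wz_t$ has a conditional density on $\operatorname{range}(V_t)^\perp$, so it lies outside $\operatorname{range}(J_t)$ almost surely. Hence $J_{t+1}=J_t-Wz_tv_{t+1}^\top J_t/w_t$ inherits full rank from $J_t$, starting from $J_0=F$.

For the last claim, use (F1) to eliminate the $N-t-r$ directions orthogonal to both $V_t$ and $U_t$. This leaves $\nu-t-(N-t-r)=p$ degrees of freedom. ∎

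## 3 Algorithms

Section 3.1 describes the method that attains the upper bound. Section 3.2 encodes an arbitrary matrix in a random triple, and Section 3.3 simulates an implicit algorithm on that triple.

### 3.1 Nested iteration

Let $j=\lceil\log(8/\delta)/\log\rho\rceil$. The Chebyshev residual polynomial $1-xg(x)$ of degree $j$ is bounded by $2\rho^{-j}\le\delta/4$ on $[1,\kappa]$. Therefore $\widetilde A\equiv\Pi g(K)B$ satisfies $\|\widetilde A-A\|\le\delta/4$.

> **Algorithm 1: Nested iteration.** Run a black-box algorithm with tolerance $\delta/4$ on $\widetilde A/2$, and rescale its output. Each matvec with $\widetilde A$ or $\widetilde A^\top$ takes $j-1$ matvecs with $K$.

All solves use the same polynomial, so the outer algorithm sees one matrix and its exact transpose. Consequently,
$$Q(\kappa,\delta,\eta)\le q(\delta/4,\eta)\,\frac{\log(8/\delta)}{\log\rho}.\tag{4}$$

### 3.2 Encoding a matrix in a triple

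Fix a scale $\tau\in(0,1)$ and an accuracy $\gamma\in(0,1)$, and define
$$L\equiv\log\frac1\tau,\qquad\Gamma\equiv\frac{r\log(\kappa/\tau)}{\gamma},\qquad\ell\equiv\log\Gamma.$$
We assume, for a sufficiently large constant $C$, that
$$L\ge C\ell.\tag{5}$$
This forces $L$ and $\Gamma\ge rL/\gamma$ to be large. With $\beta\equiv1-\rho^{-2}$, set
$$\varepsilon=\frac1\Gamma,\quad d=\lceil\Gamma^5\rceil,\quad\nu=\Bigl\lfloor\frac{d}{(1+4\varepsilon)\beta}\Bigr\rfloor,\quad N=\nu-d,\quad t_*=\Bigl\lceil\frac{\Gamma^2}{\log\rho}\Bigr\rceil.$$
Thus $p=d+r$. Since $\beta\le33/34$ and $\beta\le2\log\rho$,
$$p/\nu\le(1+6\varepsilon)\beta,\qquad t_*+r\le\varepsilon\nu<N,\qquad\log t_*=O(\Gamma).\tag{6}$$

With $\lambda_-$ as in Lemma 1, put
$$D=\Bigl(I+\frac{\varepsilon p}{\lambda_-}FF^\top\Bigr)^{-1/2},\qquad K_0=\frac{1+2\varepsilon}{\lambda_-}DWD,\qquad M(W)=pF_y^\top W^{-1}F_x.$$
Then $F_y^\top K_0^{-1}F_x=\theta M(W)$, where $\theta\equiv(\varepsilon+\lambda_-/p)/(1+2\varepsilon)$. Since $\lambda_-\le d\le p$, we have $\theta\in[\varepsilon/2,1]$. Hence $\alpha\equiv2\tau/\theta$ lies in $[2\tau,4\tau\Gamma]$.

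Fix a known offset $A_0$ with $\|A_0\|\le1/4$, and let $\|A\|\le1$. Draw $W\sim\mathcal W_N(\nu)$ and, independently, $\Xi$ uniform on $[-\varepsilon,\varepsilon]^{m\times n}$. Define
$$E=\alpha(A+\Xi)-M(W),\tag{7}$$
$$\Pi=\frac1{\sqrt2}\begin{bmatrix}F_y^\top&\theta E+2A_0\end{bmatrix},\qquad K=\begin{bmatrix}K_0&\\&I_n\end{bmatrix},\qquad B=\frac1{\sqrt2}\begin{bmatrix}F_x\\I_n\end{bmatrix}.\tag{8}$$
Then $\Pi K^{-1}B=A_0+\tau(A+\Xi)$, and $\|\Xi\|\le r\varepsilon\le\gamma$. An implicit algorithm can read $E$, in which $A$ is masked by the much larger random matrix $M(W)$.

Let $\mathcal T_A$ be the triple (8) when it is admissible, and $(A_0+\tau A,I,I)$ otherwise.

### 3.3 Simulating an implicit algorithm

A matvec with $K$ reduces to one with $W$. By orthogonalizing, and substituting a new direction for a redundant query, we may assume that the queries to $W$ are orthonormal.

The simulator starts as if $A=0$. It monitors
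$$\Phi_t^x\equiv(R_{t,x}^\top R_{t,x})^{-1},\qquad\Phi_t^y\equiv(R_{t,y}^\top R_{t,y})^{-1},$$
which are large in directions where the forward or adjoint residual is small. In such directions it queries $A$, and it uses (3) to write the answers into the unexplored part of $W$.

An algorithm can learn $y^\top Ax$ by making only the *product* of two residuals small. We therefore divide the threshold between the two sides at random. Let $s=\sqrt{\ell L}$ and $L'=L-9\ell-2s$, draw $u$ uniformly from $[0,L']$, and put
$$a=e^{s+u},\qquad b=e^{s+L'-u},\qquad\zeta=\Gamma^{-5}.$$
Then $\alpha ab\le4\Gamma^{-8}$ and $a,b\ge1/\zeta$. Finally, define
$$\Theta_t^x\equiv\Phi_t^x(a^2I+\Phi_t^x)^{-1},\qquad\Theta_t^y\equiv\Phi_t^y(b^2I+\Phi_t^y)^{-1}.$$

> **Algorithm 2: Black-box simulation.**
>
> Draw $W,\Xi,u$. Set $E=\alpha\Xi-M(W)$ and give $\Pi,B$ from (8) to the implicit algorithm. Set $P_x=I_n$ and $P_y=I_m$. For $t=1,\dots,t_*$:
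>
> 1. Answer the query $v_t$ with $Wv_t$. Save $\bar P_x=P_x$ and $\bar P_y=P_y$.
> 2. While $\|P_x\Theta_t^xP_x\|>\zeta^2$, take a leading unit eigenvector $x$ of this matrix, **query $Ax$**, and set $P_x\leftarrow P_x-xx^\top$.
> 3. Do the same with $P_y\Theta_t^yP_y$, **querying $A^\top y$**.
> 4. Form $\Delta_t=\bar P_yA\bar P_x-P_yAP_x$.
> 5. Let $Z_t$ be the symmetric $r\times r$ matrix with zero diagonal blocks and lower left block
> $$\alpha R_{t,y}^{-\top}(I-\Theta_t^y)\,\Delta_t\,(I-\Theta_t^x)R_{t,x}^{-1}.$$
> 6. Update $W$ by (3) with $Z=Z_t$.
>
> When the implicit algorithm halts, return its output. Abort if a step is undefined or more than $t_*$ queries are made.

Line 4 uses only queried products, because $\Delta_t=\bar P_yA(\bar P_x-P_x)+(\bar P_y-P_y)AP_x$. At most $r$ queries are ever made.

For the analysis, we continue the loop to time $t_*$ with dummy vectors $v_t$ chosen by a fixed rule, and redefine $\Delta_{t_*}=\bar P_yA\bar P_x$. This changes no answer seen by the implicit algorithm, and it gives $\sum_t\Delta_t=A$. For fixed $A$ and $u$, the projectors and $Z_t$ are functions of the transcript at time $t$.

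## 4 Analysis

We first derive bounds that hold for every well-behaved transcript (Section 4.1). We then compare the simulated and true distributions (Section 4.2), and deduce the product law (Section 4.3).

### 4.1 Deterministic analysis

Fix a query procedure. Call $W$ *regular* if every $J_t$ has full rank and
$$\|G_t-I\|\le\varepsilon\quad(0\le t\le t_*),\qquad w_t\ge(1-2\varepsilon)\nu\quad(0\le t<t_*).$$
In this subsection, all quantities are computed from the transcript of one fixed regular $W$. The first lemma says that a query shrinks the volume of the residual by at most about $\rho$, however the query is chosen. We write $\log_+=\max\{\log,0\}$ and order eigenvalues decreasingly.

**Lemma 3.** For $\Theta=\Theta^x$ or $\Theta^y$, we have $\Theta_j\preceq2\Theta_t$ for $j\le t$, and $\Theta_{t+1}\preceq50\,\Theta_t$. Furthermore,
$$\sum_i\log_+\lambda_i(\Phi_t^x)+\sum_i\log_+\lambda_i(\Phi_t^y)\le(2+O(\varepsilon))\,t\log\rho+O(r\varepsilon).\tag{9}$$

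*Proof.* **Step 1. One query.** Let $H_t=R_t^\top G_tR_t$ and $g=U_t^\top v_{t+1}$, so that $\|g\|\le1$. By (1) and (2),
$$H_{t+1}=R_t^\top\Bigl(G_t-\frac p{w_t}gg^\top\Bigr)R_t.$$
Regularity and (6) give $(p/w_t)gg^\top\preceq\beta'G_t$, where $\beta'=(1+10\varepsilon)\beta\le39/40$. The change has rank at most one, so
$$(1-\beta')H_t\preceq H_{t+1}\preceq H_t,\qquad\det H_{t+1}\ge(1-\beta')\det H_t.$$
Since $\beta'$ is bounded away from one, $-\log(1-\beta')\le(2+O(\varepsilon))\log\rho$.

**Step 2. Monotonicity.** Let $\Lambda_t=R_t^\top R_t$. From $(1-\varepsilon)\Lambda_t\preceq H_t\preceq(1+\varepsilon)\Lambda_t$ we obtain
$$\Lambda_t\preceq\tfrac{1+\varepsilon}{1-\varepsilon}\Lambda_j\quad(j\le t),\qquad\Lambda_{t+1}\succeq\Lambda_t/50.$$
The matrix $\Phi_t^x$ is the inverse of the leading block of $\Lambda_t$, and $\Phi_t^y$ is the trailing block of $\Lambda_t^{-1}$. Both maps reverse order, so $\Phi_j\preceq\frac{1+\varepsilon}{1-\varepsilon}\Phi_t$ and $\Phi_{t+1}\preceq50\,\Phi_t$. The function $h(x)=x/(a^2+x)$ is operator monotone and satisfies $h(\lambda x)\le\lambda h(x)$ for $\lambda\ge1$. The same holds with $b$ in place of $a$. This proves the claims about $\Theta$.

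**Step 3. Volume.** Since $\Lambda_0=I$,
$$\det\Phi_t^x\,\det\Phi_t^y=\det\Lambda_t^{-1}\le\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^r(1-\beta')^{-t}.$$
By Step 2, all eigenvalues of $\Phi_t^x$ and $\Phi_t^y$ are at least $(1-\varepsilon)/(1+\varepsilon)$. Replacing $\log$ by $\log_+$ therefore adds $O(r\varepsilon)$, which gives (9). ∎

**Lemma 4.** Averaged over $u$, the number of queries to $A$ and $A^\top$ up to time $t$ is at most
$$\Bigl(1+O\bigl(\sqrt{\ell/L}\bigr)\Bigr)\frac{t\log\rho}{L}+O(r\varepsilon).$$

*Proof.* Let $x_1,\dots,x_k$ be the forward queries, which are orthonormal. Suppose $x_i$ was chosen at time $t_i$ with eigenvalue $\mu_i>\zeta^2$, and put $g_i=\Theta_{t_i}^xx_i/\sqrt{\mu_i}$.

The eigenvector equation shows that $g_i\in\operatorname{span}(x_1,\dots,x_i)$ and $x_i^\top g_i=\sqrt{\mu_i}$. The Gram determinant of the $g_i$ is thus $\prod_i\mu_i\ge\zeta^{2k}$. By the Cauchy–Schwarz inequality and Lemma 3, $g_ig_i^\top\preceq\Theta_{t_i}^x\preceq2\Theta_t^x$. Summing gives $\sum_ig_ig_i^\top\preceq2r\Theta_t^x$, and hence
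$$\prod_{i\le k}\lambda_i(\Theta_t^x)\ge\Bigl(\frac{\zeta^2}{2r}\Bigr)^k\ge e^{-11\ell k}.$$

Let $k_0(u)$ be the number of eigenvalues of $\Phi_t^x$ above $e^{2u}$. Every eigenvalue of $\Theta_t^x$ is at most one, and those with index above $k_0$ are at most $e^{2u}/a^2=e^{-2s}$. Therefore $2s(k-k_0)\le11\ell k$, that is,
$$k\le\frac{k_0(u)}{1-11\ell/(2s)}.$$

The matrix $\Phi_t^x$ does not depend on $u$, so
$$\mathbb E_uk_0(u)\le\frac1{2L'}\sum_i\log_+\lambda_i(\Phi_t^x).$$
The same argument applies to the adjoint queries, because $L'-u$ is also uniform. Add the two bounds and use (9), $\ell/s=\sqrt{\ell/L}$, and $L'=L(1-O(\sqrt{\ell/L}))$. ∎

**Lemma 5.** We have $\sum_t\|Z_t\|\le2\Gamma^{-7}$. The lower left block of $\sum_tR_t^\top Z_tR_t$ equals $\alpha(A+\mathcal E)$, where $\|\mathcal E\|=O(r\zeta)$.

*Proof.* At most $r+1\le\Gamma$ of the $\Delta_t$ are nonzero, and each has norm at most two. Since $a^4x/(a^2+x)^2\le a^2/4$ for $x\ge0$, we have $\|(I-\Theta_t^x)R_{t,x}^{-1}\|\le a/2$. Likewise, $\|R_{t,y}^{-\top}(I-\Theta_t^y)\|\le b/2$. Thus $\|Z_t\|\le\alpha ab/2\le2\Gamma^{-8}$, which proves the first claim.

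Because $R_t$ is block upper triangular, the lower left block of $R_t^\top Z_tR_t$ is $\alpha(I-\Theta_t^y)\Delta_t(I-\Theta_t^x)$. By Lemma 3 and the stopping rule in Line 2,
$$\|\Theta_t^x\bar P_x\|^2\le\|\bar P_x\Theta_t^x\bar P_x\|\le50\|\bar P_x\Theta_{t-1}^x\bar P_x\|\le50\zeta^2.$$
For $t=1$, the last step uses $\Theta_0^x=I/(a^2+1)$. The same bound holds for $y$. Since $\Delta_t=\bar P_y\Delta_t\bar P_x$, the block differs from $\alpha\Delta_t$ by $O(\alpha\zeta)$. Now sum over the nonzero $\Delta_t$. ∎

### 4.2 Probabilistic analysis

**Lemma 6.** The triple (8) is admissible with probability $1-O(\varepsilon)$.

*Proof.* By Lemma 1, Lemma 2 and (F2), with this probability $\lambda_-I\preceq W\preceq\lambda_+I$ and $\|G_0-I\|\le\varepsilon$, where $G_0=pF^\top W^{-1}F$. Then
$$\|(DWD)^{-1}\|=\|W^{-1/2}D^{-2}W^{-1/2}\|\le\frac{1+\varepsilon\|G_0\|}{\lambda_-}\le\frac{1+2\varepsilon}{\lambda_-},$$
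so $K_0\succeq I$.

Let $y=\sqrt{N/\nu}$. Since $1-y^2\ge(1+4\varepsilon)\beta$, we have $y\le1/\rho$ and
$$\frac{1+y}{1-y}=\frac{(1+y)^2}{1-y^2}\le\frac{\sqrt\kappa}{1+4\varepsilon}.$$
Hence $\|K_0\|\le(1+2\varepsilon)\lambda_+/\lambda_-\le\kappa$.

Finally, $M(W)$ is an off-diagonal block of $G_0$, so $\|E\|\le2\alpha+\varepsilon\le1/2$. This gives $\|\Pi\|\le1$, and $\|B\|=1$. ∎

**Theorem 1 (Simulation).** There is an absolute constant $C$ with the following property. Assume (5), and fix $A_0$ with $\|A_0\|\le1/4$. For $\|A\|\le1$, the random triple $\mathcal T_A$ is admissible and satisfies
$$\|\Pi K^{-1}B-A_0-\tau A\|\le\tau\gamma.$$
For every implicit algorithm and every $Q\ge0$, there is a black-box algorithm that never makes more than $r$ matvecs and has the following two properties. Whenever $\|A\|\le1$ and the implicit algorithm has expected cost at most $Q$ on $\mathcal T_A$,

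1. the black-box output on $A$ is within total variation distance $\gamma$ of the implicit output on $\mathcal T_A$;
2. the expected black-box cost on $A$ is at most
$$\Bigl(1+C\sqrt{\ell/L}\Bigr)\frac{Q\log\rho}{L}+\gamma.$$

*Proof.* The claims about $\mathcal T_A$ hold by construction. If $Q\log\rho\ge rL$, read $A$ with $n$ matvecs, sample $\mathcal T_A$, and run the implicit algorithm. Otherwise use Algorithm 2.

**Step 1. A reference experiment.** Draw $(E,W)$ as in (7), and run the implicit algorithm on (8), stopping it after $t_*$ queries. By Lemma 6, and by Markov's inequality with $Q/t_*\le rL/\Gamma^2\le\varepsilon$, this run agrees with the run on $\mathcal T_A$ with probability $1-O(\varepsilon)$.

Until Step 5, fix $u$ and the algorithm's random seed. Let $\mu=\mathcal W_N(\nu)$, and let $\varphi$ be the density of $\Xi$. With respect to $\alpha^{-mn}dE\otimes\mu$, the reference pair has density
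$$\varphi\bigl((E+M(W))/\alpha-A\bigr).\tag{10}$$

**Step 2. Regularity.** For each fixed $E$, the queries form a deterministic procedure. By Lemma 2, (F2) and (6), the $\mu$-probability that $W$ is not regular for this procedure is at most
$$O(t_*)\,e^{-c\varepsilon^2d}\le e^{-c'\Gamma^3}.$$
In the reference experiment, $E$ depends on $W$. However, $E\in[-1,1]^{m\times n}$ with probability $1-O(\varepsilon)$, and $\varphi\le(2\varepsilon)^{-mn}$. Integrating (10) over this cube multiplies the bound by at most
$$(\varepsilon\alpha)^{-mn}\le e^{2mnL}\le e^{\Gamma^2}.$$
Thus the reference pair is regular with probability $1-O(\varepsilon)$.

**Step 3. The updates nearly preserve $\mu$.** Fix $E$, and let $\Psi_t$ be the map $W\mapsto W'$ in Line 6. It preserves the transcript at time $t$ and the matrix $W-pU_tG_t^{-1}U_t^\top$. It translates $G_t$ by $Z_t$, which is a function of that transcript. In particular, $\Psi_t$ is injective. By Lemma 2, $G_t$ is independent of the preserved data under $\mu$, with the inverse Wishart density
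$$f(G)\propto(\det G)^{-(p+r+1)/2}\exp\bigl(-\tfrac p2\operatorname{tr}G^{-1}\bigr).$$
Therefore $\Psi_t$ sends a measure with $\mu$-density $h$ to one with $\mu$-density
$$(h\circ\Psi_t^{-1})\,\frac{f(G_t-Z_t)}{f(G_t)}.\tag{11}$$
Here the mass on which $\Psi_t$ is undefined is discarded, and (11) is zero unless $G_t-Z_t\succ0$.

Let $W$ be regular. Run the updates backwards, setting $W^{(t_*)}=W$ and $W^{(t-1)}=\Psi_t^{-1}(W^{(t)})$. The matrices $W^{(t)}$ and $W$ have the same transcript at time $t$. By (1),
$$G_t(W^{(t)})=G_t(W)-\sum_{j>t}(R_jR_t^{-1})^\top Z_j(R_jR_t^{-1}).$$
Step 2 of Lemma 3 gives $\|R_jR_t^{-1}\|^2\le2$, so Lemma 5 yields $\|G_t(W^{(t)})-I\|\le2\varepsilon$. By downward induction, every inverse exists, and the segment from $G_t(W^{(t)})$ to $G_t(W^{(t)})-Z_t$ lies in $\{G\succeq I/2\}$. On that set,
$$\|\nabla\log f(G)\|=\Bigl\|\frac p2G^{-2}-\frac{p+r+1}2G^{-1}\Bigr\|\le2p.$$
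The product of the ratios in (11) is therefore at least
$$\exp\Bigl(-2pr\sum_t\|Z_t\|\Bigr)\ge e^{-8\varepsilon}.\tag{12}$$

**Step 4. Comparing the experiments.** Algorithm 2 starts from the density $\varphi((E+M(W^{(0)}))/\alpha)$. For a regular final matrix $W$, Lemma 5 gives $M(W)=M(W^{(0)})+\alpha(A+\mathcal E)$. By (11) and (12), the final simulated pair has density at least
$$e^{-8\varepsilon}\,\varphi\bigl((E+M(W))/\alpha-A-\mathcal E\bigr)\tag{13}$$
at every regular $(E,W)$.

The argument of $\varphi$ in (10) is $\Xi$, and $\varphi$ is constant on its cube. Thus (13) equals $e^{-8\varepsilon}$ times (10) unless some entry of $\Xi$ is within $O(r\zeta)$ of $\pm\varepsilon$. This exception has reference probability $O(mn\cdot r\zeta/\varepsilon)=O(\varepsilon)$.

Together with Step 2, this shows that the two laws of $(E,W)$ are within $O(\varepsilon)$ in total variation, with an abort counted as a separate outcome. Every simulated answer agrees with the final $W$. The output is therefore the same function of $(E,W)$ in both experiments. Averaging over $u$ and the seed, and using Step 1 and $\varepsilon\le\gamma/(rL)$, proves the first property.

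**Step 5. Counting.** The number of black-box queries is at most $r$, and it is a function of the seed, $u$ and $(E,W)$. Up to an error $O(r\varepsilon)$, we may therefore compute its expectation in the reference experiment, restricted to regular runs that agree with the run on $\mathcal T_A$. In that experiment, the transcript and the halting time are independent of $u$. Apply Lemma 4 at the halting time, whose expectation over these runs is at most $Q$. Since $r\varepsilon\le\gamma/L$, the second property follows. ∎

### 4.3 The product law

**Theorem 2.** Consider any scale-invariant problem, and let $0<\eta<1$. If $\gamma<1-\eta$ and $\tau=\delta/\gamma$ satisfies (5), then
$$\frac{q(2\gamma,\eta+\gamma)-\gamma}{1+C\sqrt{\ell/L}}\cdot\frac{\log(\gamma/\delta)}{\log\rho}\ \le\ Q(\kappa,\delta,\eta)\ \le\ q(\delta/4,\eta)\cdot\frac{\log(8/\delta)}{\log\rho}.\tag{14}$$
Consequently, for every $\kappa\ge2$,
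$$\lim_{\delta\to0}\frac{Q(\kappa,\delta,\eta)}{\log(1/\delta)/\log\rho}=q_*(\eta).$$

*Proof.* The upper bound is (4). For the lower bound, apply Theorem 1 with $A_0=0$ to any implicit algorithm for the problem. With probability at least $1-\eta-\gamma$, the simulated output is acceptable for a matrix within $\delta+\tau\gamma=2\tau\gamma$ of $\tau A$. After rescaling, it is correct for $A$ with tolerance $2\gamma$. The cost bound of Theorem 1 gives (14).

For fixed $\gamma$, we have $\ell/L\to0$ as $\delta\to0$. Every limit point of the ratio therefore lies between $q(2\gamma,\eta+\gamma)-\gamma$ and $q_*(\eta)$. Reading all of $A$ with probability $\gamma/(\eta+\gamma)$ lowers a failure probability of $\eta+\gamma$ to $\eta$. Hence
$$q(2\gamma,\eta+\gamma)\ge q(2\gamma,\eta)-n\gamma/\eta.$$
Now let $\gamma\to0$. ∎

We make two remarks. First, the hard matrices $K$ have size $O(\Gamma^5\sqrt\kappa)$, and $\kappa$ enters (5) only through $\log\log\kappa$. Second, the unknown part of the hard input is only a factor $1/\gamma$ above the tolerance. Theorem 2 thus does not conflict with the savings of relaxation strategies [2] on restricted inputs, such as well-conditioned outer linear systems. The offset $A_0$ lets Theorem 1 treat some restricted inputs as well, as the next corollary shows.

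## 5 Applications

In this section, $\varepsilon$ denotes a user-specified accuracy.

### 5.1 The two stages of the randomized SVD

Consider the task of finding $\widehat A$ such that, with probability at least $1-\eta$,
$$\|A-\widehat A\|\le\omega\,\sigma_{k+1}(A)+\delta.\tag{15}$$
The basic algorithm of [1], with identity weights and no oversampling, makes $k$ forward and $k$ adjoint solves. Its error is at most $(1+\|\Omega_2\Omega_1^{-1}\|^2)^{1/2}\sigma_{k+1}$, where $\Omega_1\in\mathbb R^{k\times k}$ and $\Omega_2\in\mathbb R^{(n-k)\times k}$ are independent standard Gaussian matrices [20, Theorem 9.1]. With Chebyshev solves, it therefore achieves (15) for some $\omega=\omega(n,k,\eta)$ at cost $(2k+o(1))\log(1/\delta)/\log\rho$. Reusing information between the stages cannot improve on this cost, apart from the factor $1-\eta$.

**Corollary 1.** Fix $m,n\ge3k$, $\omega\ge1$, $\eta$ and $\kappa$. Any implicit algorithm achieving (15) has worst-case expected cost at least
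$$\bigl(1-\eta-o(1)\bigr)\,2k\,\frac{\log(1/\delta)}{\log\rho}\qquad(\delta\to0).$$
This remains true if the inputs are restricted to $\sigma_k(A)\ge1/5$.

*Proof.* Fix a small $\gamma$, let $\delta\le\gamma^2$, and put $\tau=\delta/\gamma$. Apply Theorem 1 with offset and black-box input
$$A_0=\begin{bmatrix}I_k/4&0\\0&0\end{bmatrix},\qquad X=\begin{bmatrix}0&X_1\\X_2&0\end{bmatrix},$$
where $X_1,X_2$ have independent centered Gaussian entries of variance $\gamma$. The probability that $\|X\|>1$ tends to zero with $\gamma$. When $\|X\|\le1$, the matrix $A_0+\tau X$ is within $4\tau^2$ of a rank-$k$ matrix. The encoded matrix thus has $\sigma_{k+1}\le5\tau\gamma$ and $\sigma_k\ge1/5$. When (15) holds, $(\widehat A-A_0)/\tau$ is within $7\omega\gamma$ of $X$.

Suppose the simulator halts after fewer than $2k$ matvecs. By symmetry, assume that fewer than $k$ are forward. Choose a unit $z\in\mathbb R^k$ orthogonal to the leading parts of the forward queries. Choose a unit $w\in\mathbb R^{m-k}$ orthogonal to the trailing parts of the adjoint queries. Given all the answers, $w^\top X_2z$ is still Gaussian with variance $\gamma$. The estimate is therefore accurate with conditional probability $O(\omega\sqrt\gamma)$.

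It follows that the simulator's expected cost is at least $2k(1-\eta)$, up to a term that vanishes with $\gamma$. Compare this with Theorem 1, let $\delta\to0$, and then let $\gamma\to0$. ∎

### 5.2 Sensitivity indices and the dominant mode

In orthonormal coordinates, the HDSA indices are the column norms $\|Ae_i\|$.

**Corollary 2.** Let $\eta=1/6$, $\varepsilon\le c$, $n\ge\varepsilon^{-3}$ and $\delta\le(n\log\kappa)^{-C}$.

**(a)** For $\varepsilon^{-2}\log n\le m\le n$, estimating all column norms within a factor $1\pm\varepsilon$ has
$$Q(\kappa,\delta,\eta)=\Theta\bigl(\varepsilon^{-2}\log n\cdot\sqrt\kappa\log(1/\delta)\bigr).$$

**(b)** For $m=n$, finding a unit $v$ with $\|A(I-vv^\top)\|\le(1+\varepsilon)\sigma_2(A)$ has
$$Q(\kappa,\delta,\eta)=\Theta\bigl(\varepsilon^{-1/2}\log n\cdot\sqrt\kappa\log(1/\delta)\bigr).$$

*Proof.* Take $\gamma=n^{-2}$. Then (5) holds and $L\ge\frac12\log(1/\delta)$, so (14) reduces both claims to black-box bounds. The upper bounds come from the Johnson–Lindenstrauss lemma [21] and block Krylov iteration [22].

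**Step 1. Lower bound for (b).** Bakshi and Narayanan [11, Theorem 1.1 and Definition 2.5] give a distribution of matrices with $\sigma_1=1+2\varepsilon'$ and $\sigma_2=1$ on which accuracy $\varepsilon'$, with success probability $2/3$, requires $\Omega(\log n/\sqrt{\varepsilon'})$ matvecs. Take $\varepsilon'=4\varepsilon$ and halve these matrices. An output of accuracy $\varepsilon$ with tolerance $2\gamma$ then has accuracy $\varepsilon'$ for the unperturbed input. Markov's inequality converts their bound into one on expected cost.

**Step 2. A hard input for (a).** Let $m_0=\lfloor c_1\varepsilon^{-2}\log n\rfloor$, where $c_1$ is a small constant chosen before $c$. Let $G\in\mathbb R^{m_0\times n}$ be standard Gaussian, and let $A$ be $G/(3\sqrt n)$ padded with zero rows. With probability $1-O(1/n)$, we have $\|A\|\le1$ and all columns of $G$ have norm at most $2\sqrt{m_0}$. On this event, an output that is correct with tolerance $2\gamma$ confines each $\|Ge_i\|^2$ to an interval of length $O(\varepsilon m_0)$ determined by the output.

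**Step 3. Independent unobserved columns.** Suppose an algorithm halts after at most $m_0/4$ matvecs, and condition on its seed and answers. Form $\lfloor n/m_0\rfloor\ge n^{1/4}$ disjoint groups of $m_0$ columns. The vectors supported on one group and orthogonal to all forward queries form a space of dimension at least $3m_0/4$. Its projector has a diagonal entry of at least $3/4$. The space therefore contains a unit vector $z$ with $z_i^2\ge3/4$ for some $i$ in the group.

Let $P$ project onto the complement in $\mathbb R^{m_0}$ of the adjoint queries, so that $j\equiv\operatorname{rank}P\ge3m_0/4$. The vectors $PGz$, one for each group, are independent standard Gaussian vectors in $\operatorname{range}(P)$, independent of the rest of $G$. Condition on the rest as well. The selected column $Ge_i$ is then $z_iPGz$ plus a fixed vector. Its squared norm is $z_i^2\chi^2_{j-1}$ plus an independent term, and these norms are independent across groups.

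**Step 4. Anticoncentration.** By Stirling's formula, the $\chi^2_{j-1}$ density at $x$ is at least $c'j^{-1/2}e^{-C'(x-j)^2/j}$ for $|x-j|\le j/2$. Each selected squared norm therefore misses its interval with probability at least $c''e^{-C''\varepsilon^2m_0}\ge c''n^{-1/8}$. All of them land in their intervals with probability at most $\exp(-c''n^{1/8})$. A correct algorithm must thus exceed $m_0/4$ matvecs with constant probability. ∎

## 6 Conclusions and Future Directions

We have shown that, in the worst case and at high accuracy, the cost of computing with $\Pi K^{-1}B$ is the black-box cost of the outer problem times the cost of one solve. This gives worst-case answers to two questions raised in [1]. Stopping every solve after the same number of Chebyshev steps is asymptotically optimal, and the first stage of the randomized SVD cannot accelerate the second. Gains from recycling in this regime must come from properties of the problem beyond the condition number, such as outlying eigenvalues or small dimension. More generally, any black-box lower bound that is stable under small perturbations now yields a lower bound on the total inner work.

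Several questions remain. Condition (5) has a large, unoptimized constant, and our results do not cover tolerances that stay fixed as the dimension grows. For indefinite KKT matrices the lower bounds still apply, since that class of symmetric matrices contains the definite ones, but we would expect the factor $\sqrt\kappa$ to become $\kappa$. Finally, the hard triples have $\Pi\ne B^\top$. For symmetric representations, quadratic forms converge twice as fast as solves, so the sharp constant may depend on the problem.
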